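\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{A Direct Proof for the Optimal Multi-Unit Combinatorial Procurement
Auction with Single Minded Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gujar and Narahari proposed an auction for buying multiple units of multiple
items from single minded sellers with private costs and capacities. We give a
short proof that it is optimal in their setting: sellers have independent types
with positive conditional cost densities, capacities cannot be overstated, and
virtual costs are regular. With lexicographic tie-breaking, the auction is
dominant strategy incentive compatible, and no Bayesian incentive compatible,
interim individually rational mechanism has lower expected cost. The usual proof
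first establishes the envelope formula for every competing mechanism. We remove
this step by averaging one incentive constraint, in which a seller imitates the
type with a proportionally higher cost quantile. A similar averaging proves their
characterization of incentive compatibility and individual rationality, which
needs no regularity. For irregular distributions, we show that their reduced
optimization problem omits a constraint that can bind, and we restore it.
\end{abstract}

\section{Introduction}

\subsection{Motivation and Background}
A buyer who needs several items in bulk often faces suppliers who each sell one
fixed bundle. She knows neither what the bundle costs a supplier nor how many
copies he can make. An \emph{optimal auction} meets her demand at the least
expected cost among mechanisms that satisfy Bayesian incentive compatibility (BIC)
and interim individual rationality (IR). It is better still if it satisfies
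dominant strategy incentive compatibility (DSIC), so that a supplier need not
think about his rivals' bids.

Proofs that an auction is optimal ordinarily follow Myerson \cite{Myerson}. One
takes an arbitrary competing mechanism and shows that its allocation is monotone.
One then proves the envelope formula, which expresses a seller's surplus as an
integral of the allocation, and finally turns its expectation into a virtual
cost. All of this serves to prove one inequality about the competitor. In this
paper we prove that inequality directly.

\subsection{Contributions and Outline}
Myerson \cite{Myerson} solved the problem for a single object, and Ledyard
\cite{Ledyard} for single units of several items with single minded bidders.
Iyengar and Kumar \cite{IK} treated a single item and sellers with private
capacities. Gujar and Narahari \cite{GN} combined the last two settings. Their
main result has two parts: a characterization of BIC and IR
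\cite[Theorem~3.1]{GN}, and an optimal DSIC auction under regularity
\cite[Section~3.3]{GN}, which they deduce from the characterization and a result of
Mookherjee and Reichelstein \cite{MR}. Bhat et al.\ \cite{Bhat} take the same route
in a related model. Under the assumptions of Section~\ref{sec:model}, our
contributions are as follows.
\begin{enumerate}
\item We prove the characterization using one derivative of a continuously
differentiable function (Theorem~\ref{thm:char}).
\item We bound the cost of every BIC and IR mechanism from below without the
envelope formula, without monotonicity of its allocation, and without integration
by parts (Theorem~\ref{thm:lower}). This is the main simplification.
\item Under regularity, we show that the auction of \cite{GN}, with lexicographic
tie-breaking, is DSIC and attains the bound (Theorem~\ref{thm:main}). The proof
does not use the necessity half of the characterization. It includes the check,
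omitted in \cite{GN}, that a seller gains nothing by hiding capacity.
\item Without regularity, the reduced problem in \cite[Section~3.2]{GN} is
incorrect as stated. We give a counterexample and the corrected problem, which we
do not solve.
\end{enumerate}
The separate model of XOR bids in \cite[Section~4]{GN} is not considered here.

Section~\ref{sec:model} sets up the model and reviews the earlier proofs.
Section~\ref{sec:auction} contains the four contributions in the order above, and
Section~\ref{sec:conclusion} concludes.

\section{The Model}
\label{sec:model}
The buyer needs $D_j$ units of each item $j\in I$. Seller $i\in N=\{1,\dots,n\}$
sells copies of a known bundle $B_i\subseteq I$. His private type consists of a
unit cost $c_i\in[\underline c_i,\bar c_i]$ and a capacity
$q_i\in[\underline q_i,\bar q_i]$. He bids a pair $b_i$ in the same rectangle.
Given the reported capacities, the buyer must choose quantities from the compact set
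\[
P(q_1,\dots,q_n)=\Big\{x:\ 0\le x_i\le q_i\ \ (i\in N),\quad
\sum_{i:\,j\in B_i}x_i\ge D_j\ \ (j\in I)\Big\}.
\]
The quantities may be real or restricted to integers; the proofs are the same. We
assume the following. The last two assumptions are implicit in \cite{GN}.
\begin{itemize}
\item The set $P$ is nonempty for every profile of capacities.
\item A seller can understate his capacity but cannot overstate it.
\item Sellers are risk neutral and have independent types. A seller's own cost and
capacity may be correlated.
\item Given $q_i=q$, the cost has a density $f_i(c|q)$ that is positive for
$\underline c_i<c\le\bar c_i$.
\end{itemize}
Densities and mechanisms are Borel measurable, and interim payments are finite. If
a mechanism randomizes, expectations include its randomization.
Table~\ref{tab:notation} lists the notation.

\begin{table}[ht]
\centering
\caption{Notation}
\label{tab:notation}
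\begin{tabular}{|l|l|}
\hline
$x_i(b),\ t_i(b)$ & Quantity bought from $i$ and payment to $i$ at bid vector $b$\\
\hline
$X_i(b_i),\ T_i(b_i)$ & Their expectations when the other sellers are truthful\\
\hline
$\rho_i(c,q)$ & Surplus from truthful bidding, $T_i(c,q)-cX_i(c,q)$\\
\hline
$F_i(c|q)$ & Distribution function of the cost, given the capacity\\
\hline
$H_i(c,q)$ & Virtual cost $c+F_i(c|q)/f_i(c|q)$, taken to be $c$ at $c=\underline c_i$\\
\hline
\end{tabular}
\end{table}

A seller of type $(c,q)$ who bids $(s,r)$ expects the utility
$T_i(s,r)-cX_i(s,r)$. Thus IR says that $\rho_i\ge0$, and BIC says that
\begin{equation}
\label{eq:bic}
\rho_i(c,q)\ \ge\ \rho_i(s,r)+(s-c)X_i(s,r)
\qquad\text{for all } c,s \text{ and all } r\le q .
\end{equation}
DSIC and ex post IR are the same conditions for each fixed $b_{-i}$, with $x_i,t_i$
in place of $X_i,T_i$. The expected cost of a mechanism is $\sum_i\E T_i$.

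\subsection{Some Preliminaries}
The envelope formula is condition 1 of Theorem~\ref{thm:char} below. In
\cite{GN,Bhat} it is obtained by differentiating $\rho_i$ and integrating back.
This needs justification, since $\rho_i$ has a kink wherever $X_i$ jumps. The
standard justifications use absolute continuity \cite{MS,Borgers}, or squeeze
$\rho_i$ between upper and lower Riemann sums by means of Myerson's inequalities.
Apt and Heering \cite{AH} discuss the difficulty and give a proof based on the
Goldowski--Tonelli theorem.

Our proof of the formula averages \eqref{eq:bic} over a translation of the cost
before differentiating. This idea is Sinander's outer first-order condition
\cite{Sinander}, which for linear costs needs only elementary calculus. The
resulting proof is about as short as the one by Riemann sums, so we claim no gain
in length over that argument for Theorem~\ref{thm:char} taken alone. The gain is in
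the optimality theorem, where none of these arguments is needed any longer.

For that theorem we replace the translation by a scaling of quantiles. We have not
found this argument in the literature, although it has several relatives. The
quantile view of virtual values is due to Bulow and Roberts \cite{BR}. Bergemann,
Brooks and Morris \cite{BBM} bound first-price revenue using a one-parameter family
of deviations. For finite type spaces, Cai, Devanur and Weinberg \cite{CDW} obtain
virtual values by weighting adjacent incentive constraints. Our use of Fatou's
lemma imitates the classical proof that $\int_a^b u'\le u(b)-u(a)$ for increasing
$u$ \cite{RF}. The remaining steps are standard. The sufficiency argument and
identity \eqref{eq:fubini} go back to \cite{Myerson}, and the exchange argument
with consistent tie-breaking is familiar from work on single minded bidders
\cite{MN}.

\section{Optimality of the Multi-Unit Combinatorial Procurement Auction}
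\label{sec:auction}
The main idea is easiest to see for uniform costs.

\begin{example}
Take a BIC and IR mechanism and a seller with a fixed capacity and a cost $c$
uniform on $[0,1]$. Let $0<\lambda<1$. Type $\lambda c$ does not gain by bidding
$c$, so $\rho(\lambda c)\ge\rho(c)+(1-\lambda)cX(c)$. Since $\rho\ge0$, we also have
$\E\rho(\lambda c)=\lambda^{-1}\int_0^\lambda\rho\le\lambda^{-1}\E\rho(c)$.
Together these give $\E\rho\ge\lambda\,\E[cX]$. Letting $\lambda\to1$, we get
$\E T\ge\E[2cX]$, and $2c$ is the virtual cost.
\end{example}

\subsection{Characterization of BIC and IR}

\begin{theorem}
\label{thm:char}
A mechanism is BIC and IR if and only if, for every seller $i$,
\begin{enumerate}
\item $\rho_i(c,q)=\rho_i(\bar c_i,q)+\int_c^{\bar c_i}X_i(z,q)\,dz$ for all $(c,q)$;
\item $\rho_i(c,q)$ is non-negative, and non-decreasing in $q$;
\item $X_i(c,q)$ is non-increasing in $c$.
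\end{enumerate}
\end{theorem}

\begin{proof}
We drop the index $i$. Suppose the conditions hold. Then $\rho\ge0$, and conditions
2, 1 and 3, in that order, give for $r\le q$
\begin{equation}
\label{eq:suff}
\rho(c,q)\ge\rho(c,r)=\rho(s,r)+\int_c^sX(z,r)\,dz\ge\rho(s,r)+(s-c)X(s,r),
\end{equation}
whether $s\ge c$ or $s<c$. This is \eqref{eq:bic}.

Conversely, IR and \eqref{eq:bic} with $s=c$ give condition 2. Now fix $r=q$ and
suppress it. Adding \eqref{eq:bic} to the same inequality with $c$ and $s$
exchanged gives $(s-c)(X(s)-X(c))\le0$, which is condition 3. In particular $X$ is
bounded. By BIC, $\rho(c)=\sup_s\{T(s)-cX(s)\}$, and this formula extends $\rho$ to
a Lipschitz function on $\mathbb R$. For every $z\in[\underline c,\bar c]$ and
every real $h$, it gives $\rho(z-h)-hX(z)\ge\rho(z)$. Integrating over
$z\in[c,\bar c]$ shows that
\[
g(h)=\int_{c-h}^{\bar c-h}\rho(z)\,dz-h\int_c^{\bar c}X(z)\,dz
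\]
has a minimum at $h=0$. Hence $0=g'(0)=\rho(c)-\rho(\bar c)-\int_c^{\bar c}X$,
which is condition 1.
\end{proof}

\subsection{Lower Bound on the Cost of Procurement}
The next proof uses neither Theorem~\ref{thm:char} nor regularity. Of the incentive
constraints, it uses only those against overstating the cost.

\begin{theorem}
\label{thm:lower}
Every BIC and IR mechanism satisfies $\E T_i\ge\E[H_iX_i]$ for every seller $i$.
\end{theorem}

\begin{proof}
Condition on $q_i$, and suppress it together with the index $i$. As $T=cX+\rho$, we
must show that $\E\rho\ge\E[XF/f]$, and we may assume $\E\rho<\infty$. For
$0<\lambda<1$ put
\[
c_\lambda=F^{-1}\big(\lambda F(c)\big)\le c .
\]
The quantile $F(c)$ is uniform on $[0,1]$, and $F(c_\lambda)$ is uniform on
$[0,\lambda]$. So $\rho\ge0$ gives the first inequality below. The second holds
because type $c_\lambda$ does not gain by bidding $c$:
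\[
\lambda^{-1}\E\rho(c)\ \ge\ \E\rho(c_\lambda)\ \ge\
\E\rho(c)+\E\big[(c-c_\lambda)X(c)\big].
\]
Rearranging, and using $F(c)-F(c_\lambda)=(1-\lambda)F(c)$, we get
\[
\E\rho(c)\ \ge\ \lambda\,
\E\Big[X(c)F(c)\,\frac{c-c_\lambda}{F(c)-F(c_\lambda)}\Big].
\]
As $\lambda\uparrow1$, the fraction tends to $1/F'(c)=1/f(c)$ for almost every $c$.
The integrand is non-negative, so Fatou's lemma gives $\E\rho\ge\E[XF/f]$.
\end{proof}

\subsection{Optimal Auction under Regularity}
Following \cite{IK,GN}, call the distributions \emph{regular} if every $H_i(c,q)$
is non-decreasing in $c$ and non-increasing in $q$. At the bids $b_i=(c_i,q_i)$,
the auction proceeds as follows.
\begin{enumerate}
\item Buy the lexicographically smallest minimizer $x^*(b)$ of
$\sum_iH_i(c_i,q_i)x_i$ over $P(q_1,\dots,q_n)$.\footnote{It exists by compactness.
It is also Borel measurable. Indeed, the optimal value is a lower semicontinuous
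function of the coefficients and the capacities. Inductively, $x_k^*\le a$ exactly
when this value is unchanged on lowering the first $k$ capacities to
$x_1^*,\dots,x_{k-1}^*,\min(q_k,a)$ while keeping the coefficients fixed.}
\item Pay seller $i$ the amount
$t_i^*(b)=c_ix_i^*(b)+\int_{c_i}^{\bar c_i}x_i^*(z,q_i,b_{-i})\,dz$.
\end{enumerate}

\begin{theorem}
\label{thm:main}
If the distributions are regular, this auction is DSIC and ex post IR, and it has
the least expected cost among all BIC and IR mechanisms.
\end{theorem}

\begin{proof}
\emph{Incentives.} Fix $b_{-i}$. We claim that $x_i^*$ is non-increasing in $c_i$
and non-decreasing in $q_i$. Let $x,x'$ be the allocations and $L,L'$ the
objectives when $i$ bids $(c,q)$ and $(c',q')$, where $c'\le c$ and $q'\ge q$.
Suppose that $x_i'<x_i$. Then $x_i'<x_i\le q\le q'$, so both vectors are feasible
at both bids. The two objectives differ only in the coefficient of the $i$th
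coordinate, which by regularity is no larger in $L'$. Therefore
\[
0\ \le\ L'(x)-L'(x')\ \le\ L(x)-L(x')\ \le\ 0 .
\]
So both vectors are optimal at both bids, and the tie-breaking rule forces $x=x'$.
This contradiction proves the claim.

It follows that the surplus $\int_{c_i}^{\bar c_i}x_i^*(z,q_i,b_{-i})\,dz$ is
non-negative and non-decreasing in $q_i$. Thus the chain \eqref{eq:suff} holds with
this surplus in place of $\rho$ and $x_i^*$ in place of $X$. This proves DSIC and
ex post IR, and averaging over $b_{-i}$ gives BIC and IR.

\emph{Cost.} For any bounded measurable $X_i$, Fubini's theorem gives
\begin{equation}
\label{eq:fubini}
\E\int_{c_i}^{\bar c_i}X_i(z,q_i)\,dz
=\E\int_{\underline c_i}^{\bar c_i}F_i(z|q_i)X_i(z,q_i)\,dz
=\E\big[(H_i-c_i)X_i\big].
\end{equation}
Hence the auction costs $\E\sum_iH_ix_i^*$. By Theorem~\ref{thm:lower}, a BIC and IR
mechanism with allocation $x$ costs at least $\E\sum_iH_ix_i$. By the choice of
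$x^*$, this is at least $\E\sum_iH_ix_i^*$.
\end{proof}

\subsection{The Buyer's Problem without Regularity}
Write $\alpha_i(q)=\rho_i(\bar c_i,q)$. By Theorem~\ref{thm:char} and
\eqref{eq:fubini}, the buyer's problem is exactly to choose a feasible allocation
rule and functions $\alpha_i\ge0$ that minimize
\begin{equation}
\label{eq:program}
\sum_i\E\big[H_iX_i+\alpha_i(q_i)\big]
\end{equation}
subject to the following, for every $i$:
\begin{enumerate}
\item[(a)] $X_i(c,q)$ is non-increasing in $c$;
\item[(b)] $\alpha_i(q)+\int_c^{\bar c_i}X_i(z,q)\,dz$ is non-decreasing in $q$.
\end{enumerate}
Any such choice is implemented by paying
$c_ix_i+\alpha_i(q_i)+\int_{c_i}^{\bar c_i}X_i(z,q_i)\,dz$.

The reduced problem in \cite[Section~3.2]{GN} sets $\alpha_i=0$ and drops (b).
Theorem~\ref{thm:main} justifies this under regularity. In general it is not valid.

\begin{example}
The buyer needs one unit of one item. There are two sellers, with costs in $[0,1]$
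and capacities uniform on $[1,2]$. Let $F_1(c|q)=c^{2/q}$ and $F_2(c|q)=c$, so that
$H_1=(1+q/2)c$ and $H_2=2c$. Buying the unit from the seller with the smaller
virtual cost minimizes $\sum_iH_ix_i$ pointwise and satisfies (a). It is therefore
the solution of the reduced problem, unique up to null sets, and it has
$X_1(c,q)=1-(2+q)c/4$.

By \eqref{eq:program}, a BIC and IR mechanism whose cost equals the value of the
reduced problem must use this allocation, with $\alpha_1=0$, almost everywhere.
Then $\rho_1(0,q)=\int_0^1X_1(z,q)\,dz=(6-q)/8$ for almost every $q$. This is
strictly decreasing in $q$, which contradicts (b). So no such mechanism exists.
\end{example}

\section{Conclusion}
\label{sec:conclusion}
For single minded sellers with independent types and positive conditional cost
densities, who cannot overstate their capacities, we have shown the following.
\begin{itemize}
\item Averaging an incentive constraint over a translation of costs gives the
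characterization of BIC and IR.
\item Averaging it over a scaling of quantiles gives the virtual cost lower bound,
with no need for that characterization.
\item Under regularity, the auction of Gujar and Narahari with lexicographic
tie-breaking is DSIC and attains the bound.
\end{itemize}
Without regularity the constraint against hiding capacity can bind. A natural next
step is to solve \eqref{eq:program} explicitly in that case.

\end{document}
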